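\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\rowspace}{rowspace}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vspan}{span}

\newtheorem{theorem}{\indent Theorem}[section]
\newtheorem{lemma}[theorem]{\indent Lemma}
\newtheorem{corollary}[theorem]{\indent Corollary}
\newtheorem{proposition}[theorem]{\indent Proposition}
\newtheorem{example}{\indent Example}[section]
\newtheorem{definition}{\indent Definition}[section]

\newcommand{\ff}{\mathbb{F}}
\newcommand{\graph}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\bld}[1]{\boldsymbol{#1}}

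\title{Linear Data Dissemination with Arbitrary Requests:\\ One-Hop Rank, Cuts, and a Round Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear protocols for the data dissemination problem in a strongly connected broadcast network with $k$ nodes and diameter $r_0$. The side information, the requests and the number of rounds are arbitrary. For networks with symmetric links, we show that the minimum number of transmissions is determined within a factor $O(\log k)$ by two lower bounds, a one-hop minimum rank and the cut-set bound. This factor is optimal already on a path. For directed networks we obtain the factor $O(\min\{r_0,\alpha\log k\})$, provided that every link can be reversed in $\alpha$ hops. Our protocols use $2r_0+1$ rounds, and in the worst case not one of these rounds can be saved. For every fixed $r_0\ge2$, we construct symmetric networks in which linear protocols with $2r_0$ rounds need polynomially more transmissions than those with $2r_0+1$ rounds.
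\end{abstract}

\section{Introduction}

In \emph{index coding}~\cite{BirkKol}, one transmitter that knows all the data serves receivers that already know parts of it. The length of an optimal linear code is a minimum rank~\cite{BBJK}. In \emph{data exchange}~\cite{RSS}, there is no such transmitter: the nodes of a complete graph broadcast to each other until all of them know everything.

Kubjas and Skachek~\cite{KS} combined these models in the \emph{data dissemination problem}, where the network graph, the side information and the requests are all arbitrary. They expressed the optimum for one round as a minimum rank. They also gave graph-theoretic bounds for a special case, the \emph{bipartite} problem, in which all transmitters know all the data. For many rounds, they gave a protocol for the case where every node requests everything, and compared it to a lower bound experimentally.

Other special cases are better understood. When every node requests everything, Courtade and Wesel~\cite{CW} characterize the feasible transmission schedules over large fields, and Gonen and Langberg~\cite{GL} study approximation algorithms. For arbitrary requests on the complete graph, Porter and Wootters~\cite{PW} show that the nodes can do the work of a central linear encoder with twice as many transmissions. For multiple unicast without side information, Kannan and Viswanath~\cite{KV} approach the cut-set bound within a logarithmic factor in several reciprocal wireless models.

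To our knowledge, no comparable result is known when both the topology and the requests are arbitrary. Cuts alone cannot give one, because the problem contains index coding. The following example shows that running a separate index code at each transmitter is not sufficient either.

\begin{example}
\label{ex:array}
Take $m^2$ receivers $(a,b)\in[m]^2$, $m\ge2$, together with $m$ row nodes and $m$ column nodes, which know nothing. The receiver $(a,b)$ has two-way links to row $a$ and to column $b$. It requests $x_{a,b}$, and it has all $x_{a',b'}$ with $a'\ne a$ and $b'\ne b$. The diameter is $4$, and every copy of every symbol is at distance $4$ from the node that requests it.

Two receivers with a common neighbor never know each other's symbols. Hence separate index codes, as in the upper bound of~\cite[Sec.~V]{KS}, need $m^2$ transmissions. Suppose, however, that row $a$ could send $\sum_{b'}x_{a,b'}$ and column $b$ could send $-\sum_{a'}\sum_{b'\ne b}x_{a',b'}$. The sum of these two symbols is
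\[
x_{a,b}-\sum_{a'\ne a,\;b'\ne b}x_{a',b'}\;,
\]
so $2m$ transmissions would satisfy all requests. The rows and the columns do not know these symbols, but Theorem~\ref{thm:main} turns the scheme into a protocol with at most $26m$ transmissions.
\end{example}

In this work, we show that for linear protocols the bipartite problem, together with the cuts, governs the general one. Consider a strongly connected network with $k$ nodes and diameter $r_0$. Let $\beta$ be the number of transmissions that would be needed if every node could send any linear combination of the data, and let $\lambda$ be the cut-set bound. Our results hold over every finite field.
\begin{itemize}
\item If the links are symmetric, the optimum over linear protocols with any number of rounds lies between $\max\{\beta,\lambda\}$ and $O(\log k)(\beta+\lambda)$. If every link can be reversed in $\alpha$ hops, the factor is $O(\alpha\log k)$. The optimum is also at most $(3r_0+1)\beta$. All these bounds are attained in $2r_0+1$ rounds (Section~\ref{sec:main}).
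\item Neither the factor $\log k$ nor the factor $\alpha$ can be removed (Section~\ref{sec:tight}).
\item For every fixed $r_0\ge2$, allowing only $2r_0$ rounds can increase the optimum by a factor polynomial in $k$, even with symmetric links (Section~\ref{sec:rounds}).
\end{itemize}
Thus $r_0$ rounds make dissemination possible, while $2r_0+1$ is the exact number of rounds that always makes it efficient, up to a factor depending only on $r_0$. The quantity $\beta$ includes the minimum rank of index coding, and we give no algorithm for it. We do show that in symmetric networks an algorithm for $\beta$ solves the general linear problem with a loss of $O(\log k)$.

\section{Notation}

We write $[n]=\{1,\dots,n\}$, and $\bld e_i$ for the $i$-th unit vector. The finite field $\ff$ is fixed. For a function $w$ on the nodes, $w(S)=\sum_{v\in S}w_v$.

Let $\graph(\cV,\cE)$ be a strongly connected directed graph with $k\ge2$ nodes. The in-neighbors of $v$ form the set $\cN_{in}(v)$. For $S\subseteq\cV$, put
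\[
\cN_{in}(S)=\bigcup_{v\in S}\cN_{in}(v)\;,\qquad \partial S=\cN_{in}(S)\setminus S\;.
\]
The length of a shortest directed path from $u$ to $v$ is $\dist(u,v)$. The \emph{diameter} and the \emph{asymmetry} of $\graph$ are
\[
r_0=\max_{u,v\in\cV}\dist(u,v)\;,\qquad \alpha=\max_{(u,v)\in\cE}\dist(v,u)\;.
\]
Such a network is called $r_0$-solvable in~\cite{KS}. It is \emph{symmetric} if $\alpha=1$.

Let $\bar\dist$ be the distance when the directions of the edges are ignored, so that $\dist\le\alpha\bar\dist$. We write $B(c,R)=\{v:\bar\dist(c,v)\le R\}$ and $\cN[S]=\bigcup_{v\in S}B(v,1)$.

\section{Problem setup}

The data is a vector $\bld x\in\ff^n$. The node $v$ has the symbols $x_i$, $i\in\cP_v$, and requests the symbols $x_i$, $i\in\cT_v\subseteq[n]\setminus\cP_v$. There is at least one request, and every requested symbol is held by some node.

Protocols are linear, as in~\cite{KS}. In each round, every node broadcasts any number of field elements to all its out-neighbors. Each of them is a fixed linear combination of the node's own symbols and of those it heard in earlier rounds, and counts as one transmission. At the end, every node obtains its requested symbols as linear combinations of what it has and what it heard. Let $\tau_r$ be the minimum number of transmissions with at most $r$ rounds, and let $\tau_\infty=\min_r\tau_r$.

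\begin{definition}
A \emph{one-hop code} is a family $(\bld A_v)_{v\in\cV}$ of matrices over $\ff$ with $n$ columns, such that for all $v\in\cV$ and $i\in\cT_v$,
\begin{equation}
\bld e_i\in\sum_{u\in\cN_{in}(v)}\rowspace(\bld A_u)+\vspan\{\bld e_j:j\in\cP_v\}\;.
\label{eq:onehop}
\end{equation}
The \emph{one-hop rank} $\beta$ is the minimum of $\sum_v\rank(\bld A_v)$ over all one-hop codes.
\end{definition}

If the columns of $\bld A_v$ outside $\cP_v$ are required to vanish, this minimum becomes the formula for $\tau_1$ in~\cite[Sec.~IV]{KS}. We impose no such requirement. Hence $\beta$ is the optimum of a bipartite data dissemination problem with arbitrary requests, obtained by splitting each node into a transmitter that knows $\bld x$ and a receiver.

\begin{definition}
The symbols \emph{missing} in $S\subseteq\cV$ are indexed by
\[
\cM(S)=\bigcup_{v\in S}\cT_v\;\setminus\;\bigcup_{v\in S}\cP_v\;.
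\]
The \emph{cut-set bound} $\lambda$ is the minimum of $y(\cV)$ over all real vectors $y\ge0$ such that
\begin{equation}
y(\partial S)\ge|\cM(S)|\qquad\mbox{for all } S\subseteq\cV\;.
\label{eq:cut}
\end{equation}
\end{definition}

\begin{proposition}
\label{prop:lower}
$\tau_\infty\ge\max\{\beta,\lambda\}$.
\end{proposition}
\begin{proof}
Take any protocol, and let the rows of $\bld A_v$ be the coefficient vectors, with respect to $\bld x$, of the symbols sent by $v$. These matrices form a one-hop code. Next, let $y_v$ be the number of symbols sent by $v$. Fix $S$ and set $x_i=0$ for $i\notin\cM(S)$. By induction on the rounds, everything that the nodes of $S$ know is determined by the symbols sent by $\partial S$. These symbols therefore determine all $x_i$, $i\in\cM(S)$, which gives~(\ref{eq:cut}).
\end{proof}

\section{Near-optimal protocols for arbitrary requests}
\label{sec:main}

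\begin{theorem}
\label{thm:main}
Consider a strongly connected network with $k$ nodes, diameter $r_0$ and asymmetry $\alpha$. For any side information and any requests,
\[
\max\{\beta,\lambda\}\;\le\;\tau_\infty\;\le\;\tau_{2r_0+1}\;,
\]
and
\begin{align}
\tau_{2r_0+1}&\le(3r_0+1)\,\beta\;,\label{eq:diam}\\
\tau_{2r_0+1}&\le424\,\alpha\ln(2k)\,(\beta+\lambda)\;.\label{eq:log}
\end{align}
\end{theorem}

The protocol behind~(\ref{eq:log}) first forwards uncoded symbols to clusters of radius $O(\log k)$, and then realizes a one-hop code in each cluster. We describe the second step first.

\subsection{Realizing a one-hop code}

The symbols of a one-hop code may depend on data held all over the network. We do not compute them. Instead, we compute other symbols on which the decoders of a given set of nodes produce the same output. Sending each basis equation as two summands is an idea of Porter and Wootters~\cite[Thm.~4]{PW}.

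\begin{lemma}
\label{lem:local}
Let $(\bld A_v)$ be a one-hop code and $b_v=\rank(\bld A_v)$. Let $S\subseteq\cV$, $c\in\cV$ and an integer $\rho$ satisfy the following conditions.
\begin{enumerate}
\item $\dist(v,c)\le\rho$ for all $v\in S$, and $\dist(c,u)\le\rho$ for all $u\in\cN_{in}(S)$.
\item Every symbol requested in $S$ is currently known to some node $v$ with $\dist(v,c)\le\rho$.
\end{enumerate}
Then all requests in $S$ can be satisfied in $2\rho+1$ rounds with at most $(3\rho+1)\,b(\cN_{in}(S))$ transmissions.
\end{lemma}
\begin{proof}
We may assume that $\bld A_u$ has $b_u$ rows. Put $m=b(\cN_{in}(S))$, and let $\bld z\in\ff^m$ be the concatenation of the vectors $\bld A_u\bld x$, $u\in\cN_{in}(S)$. By~(\ref{eq:onehop}), each request $(v,i)$, where $v\in S$ and $i\in\cT_v$, has a decoding identity
\begin{equation}
x_i=\bld d_{v,i}\cdot\bld z+s_{v,i}\;.
\label{eq:decode}
\end{equation}
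Here $\bld d_{v,i}$ is supported on the coordinates that belong to $\cN_{in}(v)$, and $s_{v,i}$ is a linear combination of the symbols held by $v$.

Choose at most $m$ requests whose vectors $\bld d_{v,i}$ form a basis of the span of all these vectors. The matrix $\bld D$ with these rows has a right inverse $\bld D^+$. For each chosen request, forward $s_{v,i}$ and $x_i$ to $c$. This takes $\rho$ rounds and at most $2\rho m$ transmissions.

By~(\ref{eq:decode}), the node $c$ now knows $\bld D\bld z$. It computes $\bld z'=\bld D^+\bld D\bld z$ and forwards each coordinate of $\bld z'$ to the node to which that coordinate belongs. This node broadcasts it. These steps take $\rho+1$ rounds and at most $(\rho+1)m$ transmissions.

Since $\bld D\bld z'=\bld D\bld z$, we have $\bld d_{v,i}\cdot\bld z'=\bld d_{v,i}\cdot\bld z$ for every request in $S$. Hence every $v\in S$ decodes by using~(\ref{eq:decode}) with $\bld z'$.
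\end{proof}

\subsection{Partitioning the network}

For node weights $w$, define $\vol(S)=w(\cN[S])$. This function is monotone and subadditive. A node may be heard in many clusters of a partition, and then its weight is counted in the volume of each of them. Put
\[
R_0=2\lceil2\ln(2k)\rceil\;,\qquad R_j=2^jR_0\;.
\]
Note that $4\ln(2k)\le R_0\le6\ln(2k)$ and $R_0\ge6$.

\begin{lemma}
\label{lem:partition}
Suppose that $w_v\ge w(\cV)/(2k)>0$ for all $v$, and let $J\ge0$. There are partitions $\Pi_0,\dots,\Pi_J$ of $\cV$, each refining the next, with the following properties. Every $Q\in\Pi_j$ has a center $c_Q\in Q$ with $Q\subseteq B(c_Q,2R_j)$. Moreover, the sums $\Lambda_j=\sum_{Q\in\Pi_j}\vol(Q)$ satisfy
\begin{align}
\Lambda_0&\le2w(\cV)\;,\label{eq:overlap}\\
\sum_{j=0}^JR_j\big(\Lambda_j-w(\cV)\big)&\le8\ln(2k)\,w(\cV)\;.\label{eq:boundary}
\end{align}
\end{lemma}

We prove the lemma in the appendix. The proof uses region growing~\cite{LR}, with the choice of centers that makes the losses at different scales telescope~\cite{Bartal,FRT}. The additional point is that the total volume increases with every cut, and this increase has to be bounded as well.

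\subsection{The protocol}

\begin{proof} {\it (Theorem~\ref{thm:main})}
The lower bound is Proposition~\ref{prop:lower}. Lemma~\ref{lem:local} with $S=\cV$ and $\rho=r_0$ gives~(\ref{eq:diam}).

To prove~(\ref{eq:log}), take a one-hop code with ranks $b_v$ and a vector $y\ge0$ satisfying~(\ref{eq:cut}). Put $\sigma=b(\cV)+y(\cV)$. We construct a protocol with at most $424\alpha\ln(2k)\sigma$ transmissions.

If $r_0<8\alpha R_0$, then $3r_0+1\le144\alpha\ln(2k)$, and Lemma~\ref{lem:local} with $S=\cV$ suffices. Otherwise, choose $J\ge0$ such that
\[
8\alpha R_J\le r_0<16\alpha R_J\;.
\]
Apply Lemma~\ref{lem:partition} to $w_v=b_v+y_v+\sigma/k$, for which $w(\cV)=2\sigma$.

\emph{Forwarding phase.} For $j=J,J-1,\dots,0$, and in parallel for all $Q\in\Pi_j$, deliver the symbols $x_i$, $i\in\cM(Q)$, to $c_Q$. For $j=J$, each of them is forwarded from any node that has it, in at most $r_0$ hops.

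For $j<J$, let $Q'\in\Pi_{j+1}$ contain $Q$. A symbol missing in $Q$ is requested in $Q'$. Either it is held in $Q'$, or it is missing in $Q'$ and has already reached $c_{Q'}$. In both cases some node of $Q'$ knows it, so it reaches $c_Q$ in at most $4\alpha R_{j+1}=8\alpha R_j$ hops.

Since $\partial Q\subseteq\cN[Q]\setminus Q$, condition~(\ref{eq:cut}) gives
\[
\sum_{Q\in\Pi_j}|\cM(Q)|\le\sum_{Q\in\Pi_j}y(\partial Q)\le\Lambda_j-w(\cV)\;.
\]
Every path at level $j$ has at most $16\alpha R_j$ hops. By~(\ref{eq:boundary}), this phase uses at most $256\alpha\ln(2k)\sigma$ transmissions. It takes at most $r_0+8\alpha(R_J-R_0)$ rounds.

\emph{Coding phase.} Every symbol requested in a cluster $Q\in\Pi_0$ is now known inside $Q$. Apply Lemma~\ref{lem:local} to all these clusters in parallel, with $c=c_Q$ and $\rho=\alpha(2R_0+1)$. A node that serves several clusters transmits separately for each of them. We have $3\rho+1\le7\alpha R_0$, and $\sum_Qb(\cN_{in}(Q))\le\Lambda_0\le4\sigma$ by~(\ref{eq:overlap}). Hence this phase uses at most $168\alpha\ln(2k)\sigma$ transmissions. It takes $2\rho+1\le8\alpha R_0+1$ rounds.

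The total number of rounds is at most $r_0+8\alpha R_J+1\le2r_0+1$. Choosing the code and $y$ optimally gives~(\ref{eq:log}).
\end{proof}

\subsection{Consequences}

\begin{corollary}
Given a one-hop code of total rank $m$, one can construct in polynomial time a protocol with $2r_0+1$ rounds and $O(\alpha\log k)(m+\lambda)$ transmissions. In particular, a $\gamma$-approximation algorithm for the bipartite problem with arbitrary requests yields an $O(\gamma\log k)$-approximation algorithm for $\tau_r$ in symmetric networks, for every $r\ge2r_0+1$.
\end{corollary}
\begin{proof}
Given $y$, the constructions in Lemmas~\ref{lem:local} and~\ref{lem:partition} take polynomial time. The proof above uses~(\ref{eq:cut}) only for the clusters that are built from $y$.

For $L=1,2,4,\dots$, run the ellipsoid method~\cite{GLS} on the system consisting of~(\ref{eq:cut}), $y\ge0$ and $y(\cV)\le L$. When a candidate $y$ satisfies the last two conditions, build its partitions. If some cluster violates~(\ref{eq:cut}), return that inequality. Otherwise, stop and output the protocol. A run that does not stop proves, in polynomial time, that the system is infeasible. Since $1\le\lambda\le kn$, we stop with $L\le2\lambda$ after $O(\log(kn))$ runs.
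\end{proof}

Conversely, making the links of a bipartite instance two-way does not change its optimum. Hence the two problems have the same approximability, up to a factor $O(\log k)$.

In the standard geometric model, $\beta$ reduces further to ordinary index coding. A \emph{unit disk network} is a set of points in the plane, with two-way links between all pairs at distance at most $1$. Tile the plane by half-open squares of side $1/2$. For a square $C$, let $\mu(C)$ be the minimum length of a linear index code whose receivers are the nodes in $C$.

\begin{corollary}
In a connected unit disk network, put $\mu=\sum_C\mu(C)$. Then, for every $r\ge2r_0+1$,
\[
\max\{\mu/25,\lambda\}\le\tau_r\le O(\log k)(\mu+\lambda)\;.
\]
\end{corollary}
\begin{proof}
The symbols of a one-hop code that are heard in $C$ form an index code for $C$. Each node is heard in at most $25$ squares, so $\mu\le25\beta$. Conversely, for each nonempty $C$, let one node of $C$ and one of its neighbors both send an optimal index code for $C$. All nodes of $C$ hear it, so $\beta\le2\mu$. Now apply Theorem~\ref{thm:main}.
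\end{proof}

\section{Tightness of the factors}
\label{sec:tight}

\begin{theorem}
\label{thm:path}
For every $m\ge1$, there is an instance on the symmetric path with $k=2^m+1$ nodes such that, over every finite field,
\[
\tau_\infty\ge\frac m8\,(\beta+\lambda)\;.
\]
\end{theorem}

The proof is given in the appendix. Together with Theorem~\ref{thm:main}, it shows that the worst-case value of $\tau_\infty/(\beta+\lambda)$ in symmetric networks has order $\log k$. A related logarithmic gap, between the cut bound and the vector-affine capacity of wired multiple-unicast networks in fixed characteristic, was proved by Cao~\cite{Cao}. With side information, a path is enough.

\begin{proposition}
For every $\alpha\ge2$, there is an instance with asymmetry $\alpha$ and diameter $\alpha+1$ such that $\tau_\infty\ge\frac\alpha2(\beta+\lambda)$.
\end{proposition}
\begin{proof}
Take a directed path $h_1\to\dots\to h_\alpha$, and nodes $t_1,\dots,t_\alpha$ with edges $h_\alpha\to t_i\to h_1$. Let $n=\alpha$. The node $h_1$ has all the symbols, and the other nodes $h_j$ have none. The node $t_i$ has $x_1,\dots,x_{i-1}$ and requests $x_i$.

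Clearly, $\beta\le\alpha$. A set $\cM(S)$ can contain only the largest $i$ with $t_i\in S$. If it does, then $h_1\notin S$, so $\partial S$ contains some $h_j$. Weight $1$ on every $h_j$ therefore gives $\lambda\le\alpha$.

In any protocol, the symbols sent by $h_j$ determine those sent by $h_\alpha$, which determine $x_1,x_2,\dots,x_\alpha$ in turn. Hence each $h_j$ sends at least $\alpha$ symbols, and $\tau_\infty\ge\alpha^2$.
\end{proof}

\section{The threshold for the number of rounds}
\label{sec:rounds}

By Theorem~\ref{thm:main}, the ratio $\tau_{2r_0+1}/\tau_\infty$ is at most $3r_0+1$, whatever the size of the network. We now show that no such bound holds with one round fewer.

\begin{theorem}
\label{thm:rounds}
Fix $r_0\ge2$ and a finite field $\ff$. For infinitely many $k$, there is an instance on a symmetric network with $k$ nodes and diameter $r_0$ such that
\[
\tau_{2r_0}\;\ge\;k^{1/(40r_0)^2}\cdot\tau_{2r_0+1}\;.
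\]
In this instance every symbol is held by exactly one node.
\end{theorem}

The condition $r_0\ge2$ is needed, since $\tau_1\le2\tau_\infty$ on the complete graph~\cite{PW}.

The instance has a sparse core, in which any short code must mix many symbols into the transmissions of many nodes each. The core is placed in a large random graph. This graph brings the diameter down to $r_0$, but it has too few short paths through any small set of nodes to carry out the mixing in time.

Throughout this section,
\[
\ell=12r_0+9\;,\qquad h=24\ell+3\;,\qquad m=q^h\;,
\]
where $q$ is a sufficiently large power of the characteristic of $\ff$. Asymptotic notation refers to $q\to\infty$ with $r_0$ fixed. The three lemmas below are proved in the appendix.

\subsection{The core}

The core comes from the usual local decoder of a Reed--Muller code. Locally decodable codes were used by Braverman and He~\cite{BH} to obtain coding gains for multicast. Here we keep only a sparse set of the decoding equations.

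\begin{lemma}
\label{lem:core}
There are an integer $n\le m$, a bipartite graph $\cB$ with sides $Y$ and $Z$, where $|Y|=m$ and $|Z|=q^3m$, and a map $\pi:Z\to[n]$ with the following properties. We write $u\sim t$ for adjacency in $\cB$.
\begin{enumerate}
\item There are linear forms $z_u$, $u\in Y$, in $\bld x\in\ff^n$ such that $x_{\pi(t)}=-\sum_{u\sim t}z_u$ for all $t\in Z$.
\item All degrees in $\cB$ are at most $q^6$, and $\cB$ has no cycle of length at most $4\ell$.
\item Each set $\pi^{-1}(j)$ has at most $q^4$ nodes, and no two of them have a common neighbor.
\end{enumerate}
\end{lemma}

Given subspaces $W_u\subseteq\ff^n$, $u\in Y$, we say that $u$ \emph{carries} $j$ if some vector of $W_u$ has a nonzero $j$-th coordinate.

\begin{lemma}
\label{lem:dense}
Suppose that $\sum_{u\in Y}\dim W_u\le qm$, and that $\bld e_{\pi(t)}\in\sum_{u\sim t}W_u$ for all but at most $q^2m$ nodes $t\in Z$. Then there are at least $q^{\ell-1}m/2$ pairs $(u,j)$ such that $u$ carries $j$.
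\end{lemma}

\subsection{The network}

Let $X$ consist of $Y$, $Z$ and $n$ further nodes $s_1,\dots,s_n$. Put $k=|X|^{4r_0}$.

\begin{lemma}
\label{lem:overlay}
There is an undirected graph $\cH$ on $k$ nodes, which include $X$, with the following properties.
\begin{enumerate}
\item The diameter of $\cH$ is $r_0$.
\item Any $a\le|X|$ nodes span at most $6a$ edges.
\item Every ball of radius $r_0-1$ in $\cH$ contains at most $4r_0$ nodes of $X$.
\end{enumerate}
\end{lemma}

\begin{proof} {\it (Theorem~\ref{thm:rounds})}
Let $\graph$ be the union of $\cH$ and $\cB$, with all links two-way. The node $s_j$ has $x_j$, and each $t\in Z$ requests $x_{\pi(t)}$. Nothing else is held or requested.

Every ball of radius $r_0-1$ in $\graph$ contains at most
\[
\Gamma=(q^6+4r_0)^{r_0}
\]
nodes of $X$. Indeed, a path of length at most $r_0-1$ from its center visits $X$ at most $r_0$ times. The first visit is within distance $r_0-1$ of the center in $\cH$. Each later visit is either adjacent to the previous one in $\cB$, or within distance $r_0-1$ of it in $\cH$. Since $\Gamma<|X|$, the diameter of $\graph$ is exactly $r_0$.

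Lemma~\ref{lem:core} gives $\beta\le m$, so $\tau_{2r_0+1}\le(3r_0+1)m$. We claim that $\tau_{2r_0}>qm$. Suppose that some protocol has $2r_0$ rounds and at most $qm$ transmissions. Call a node \emph{active} if it transmits. For $u\in Y$, let $W_u$ be the span of the coefficient vectors of the symbols sent by $u$.

At most $4r_0qm\le q^2m$ nodes of $Z$ have an active neighbor in $\cH$. All other nodes of $Z$ decode from their neighbors in $\cB$ alone. By Lemma~\ref{lem:dense}, the number of pairs $(u,j)$ such that $u$ carries $j$ is at least
\begin{equation}
q^{12r_0+8}m/2\;.
\label{eq:many}
\end{equation}

Consider such a pair. Trace a nonzero coefficient of $x_j$ backwards from $u$. We obtain a walk from $s_j$ to $u$ whose nodes transmit in strictly increasing rounds. It has between $1$ and $2r_0-1$ edges. Hence it contains an edge $(v,v')$ with both ends active and
\[
\dist(s_j,v)\le r_0-1\;,\qquad\dist(v',u)\le r_0-1\;.
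\]
Each ordered edge $(v,v')$ serves in this way at most $\Gamma^2$ pairs. There are at most $qm\le|X|$ active nodes, so there are at most $(12+q^6)qm$ ordered edges between them. The number of pairs is therefore at most
\[
(12+q^6)\,qm\,\Gamma^2=O\big(q^{12r_0+7}m\big)\;,
\]
which contradicts~(\ref{eq:many}).

Thus $\tau_{2r_0}/\tau_{2r_0+1}>q/(3r_0+1)$. Finally, $k\le(3q^{h+3})^{4r_0}$ and $4r_0(h+3)\le1596\,r_0^2<(40r_0)^2$. The theorem follows for large $q$.
\end{proof}

\section{Open questions}

Section~\ref{sec:tight} treats the factors $\alpha$ and $\log k$ separately, and we do not know whether their product is necessary. We also do not know how large $\tau_r/\tau_\infty$ can be for $r>2r_0$, beyond the upper bounds of Theorem~\ref{thm:main}.

\section{Appendix}

\begin{proof} {\it (Lemma~\ref{lem:partition})}
Start with $\Pi_{J+1}=\{\cV\}$, so that $\Lambda_{J+1}=w(\cV)$. Each cluster at each level receives a number $a(\cdot)$. The cluster at level $J+1$ receives $w(\cV)$.

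For $j=J,\dots,0$, split every $Q'\in\Pi_{j+1}$ as follows. Put $U=Q'$, and repeat these steps until $U$ is empty.
\begin{enumerate}
\item Choose $c\in U$ that maximizes $\vol(B(c,R_j)\cap U)$. Write $f(R)=\vol(B(c,R)\cap U)$.
\item Choose $R\in\{R_j+2,R_j+4,\dots,2R_j\}$ that minimizes $f(R)/f(R-2)$.
\item Add $Q=B(c,R)\cap U$ to $\Pi_j$, with $c_Q=c$ and $a(Q)=f(R_j)$. Remove $Q$ from $U$.
\end{enumerate}

We first show that
\begin{equation}
a(Q)\le f(2R_j)\le a(Q')\;.
\label{eq:sandwich}
\end{equation}
Only the second inequality, for $j<J$, needs an argument. The cluster $Q'$ was cut from some set $U'\supseteq U$, and $c$ was a candidate for its center. Since $2R_j=R_{j+1}$, we get $f(2R_j)\le\vol(B(c,R_{j+1})\cap U')\le a(Q')$.

Cutting $Q$ from $U$ increases the total volume by
\begin{align*}
\kappa(Q)&=\vol(Q)+\vol(U\setminus Q)-\vol(U)\\
&=w\big(\cN[Q]\cap\cN[U\setminus Q]\big)\;.
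\end{align*}
A node of $\cN[B(c,R-2)\cap U]$ lies in $B(c,R-1)$, so it is not in $\cN[U\setminus Q]$. Hence $\kappa(Q)\le f(R)-f(R-2)$. The product of the $R_j/2$ ratios in Step~2 is $f(2R_j)/f(R_j)$. Using $1-1/t\le\ln t$ and~(\ref{eq:sandwich}), we obtain
\[
\kappa(Q)\le f(R)\ln\frac{f(R)}{f(R-2)}\le\frac2{R_j}\vol(Q)\ln\frac{a(Q')}{a(Q)}\;.
\]

Put $\kappa_j=\sum_{Q\in\Pi_j}\kappa(Q)=\Lambda_j-\Lambda_{j+1}\ge0$. The logarithms above are nonnegative, and $\vol(Q)$ is at most the sum of $\vol(Q_0)$ over the clusters $Q_0\in\Pi_0$ inside $Q$. For each $Q_0$, the logarithms telescope along its ancestors. Since $a(Q_0)\ge w(\cV)/(2k)$,
\begin{align*}
\sum_{j=0}^JR_j\kappa_j&\le2\sum_{Q_0\in\Pi_0}\vol(Q_0)\ln\frac{w(\cV)}{a(Q_0)}\\
&\le2\ln(2k)\,\Lambda_0\;.
\end{align*}
As $R_j\ge4\ln(2k)$, this implies $\Lambda_0-w(\cV)=\sum_j\kappa_j\le\Lambda_0/2$, which is~(\ref{eq:overlap}). Finally,
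\[
\sum_{j=0}^JR_j\big(\Lambda_j-w(\cV)\big)=\sum_{i=0}^J\kappa_i\sum_{j\le i}R_j\le2\sum_{i=0}^JR_i\kappa_i\;,
\]
and~(\ref{eq:boundary}) follows.
\end{proof}
\medskip

\begin{proof} {\it (Theorem~\ref{thm:path})}
Number the nodes $0,1,\dots,2^m$. For $0<t<2^m$, let $\nu_t$ be the largest power of two that divides $t$, and put $I_t=\{v:|v-t|<\nu_t\}$. The symbol $x_t$ is requested by $t$ and held by all nodes outside $I_t$.

There are $2^m-1$ requests, so $\beta\le2^m-1$. If $t\in\cM(S)$, then $t\in S\subseteq I_t$. Every other $t'\in I_t$ has $\nu_{t'}<\nu_t$, so $|\cM(S)|\le1$ for all $S$. Hence the all-one vector satisfies~(\ref{eq:cut}), and $\beta+\lambda\le2^{m+1}$.

Consider any protocol, and let the node $v$ send $n_v$ symbols. Run it with the same local coefficients on inconsistent data: the nodes to the left of $I_t$ use a variable $x'_t$ in place of $x_t$, and those to the right use a separate variable $x''_t$. The output of the node $t$ is a linear form
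\[
\sum_s\big(L'_{t,s}x'_s+L''_{t,s}x''_s\big)\;.
\]
The protocol is correct when $\bld x'=\bld x''$, so $\bld L'+\bld L''$ is the identity matrix.

Take $b\in\{0,\dots,2^m-1\}$ with binary digits $\epsilon_1,\dots,\epsilon_m$, most significant first. For $a\in[m]$, put
\[
t_a=\sum_{c<a}\epsilon_c2^{m-c}+2^{m-a}\;.
\]
These nodes are distinct, and $t_a\le b$ if and only if $\epsilon_a=1$. The variables $x'_{t_1},\dots,x'_{t_m}$ are held only by nodes $v\le b$, and $x''_{t_1},\dots,x''_{t_m}$ only by nodes $v\ge b+1$. Define the $m\times m$ matrix
\[
\bld N=\big(L'_{t_a,t_c}\big)_{a,c\in[m]}-\diag(\epsilon_1,\dots,\epsilon_m)\;.
\]

Set all variables other than $x'_{t_1},\dots,x'_{t_m}$ to zero. The nodes $v>b$ then know only combinations of the symbols sent by $b$. Hence the rows of $\bld N$ with $\epsilon_a=0$ span a space of dimension at most $n_b$. A row with $\epsilon_a=1$ equals $-(L''_{t_a,t_c})_{c\in[m]}$. By the symmetric argument, these rows span a space of dimension at most $n_{b+1}$. Therefore
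\begin{equation}
\rank(\bld N)\le n_b+n_{b+1}\;.
\label{eq:edge}
\end{equation}

Now choose $b$ uniformly, and let $\bld N_a$ be the leading $a\times a$ submatrix of $\bld N$, with $\rank(\bld N_0)=0$. The digits $\epsilon_1,\dots,\epsilon_{a-1}$ determine $\bld N_a$, except for its last diagonal entry. We claim that $\rank(\bld N_a)>\rank(\bld N_{a-1})$ for at least one value of $\epsilon_a$.

Let $W$ be the span of the first $a-1$ rows of $\bld N_a$. If $\dim W>\rank(\bld N_{a-1})$, the claim is clear. Otherwise, deleting the last coordinate is injective on $W$, so $\bld e_a\notin W$. The two possible last rows differ by $\bld e_a$, so one of them lies outside $W$.

Thus the expected rank of $\bld N$ is at least $m/2$. Summing~(\ref{eq:edge}) over $b$ gives $\sum_vn_v\ge m2^{m-2}\ge\frac m8(\beta+\lambda)$.
\end{proof}
\medskip

\begin{proof} {\it (Lemma~\ref{lem:core})}
Let $Y=\ff_q^h$. Consider the code of all $\bld z\in\ff^Y$ whose sum over every affine line is zero, and let $n$ be its dimension. The parity-check matrix has entries $0$ and $1$, so its rank is the same over $\ff$ and over $\ff_q$. Over $\ff_q$, every polynomial of degree at most $q-2$ sums to zero on every line. Hence $n\ge\binom{q-2+h}{h}=\Omega(m)$.

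Identify $[n]$ with an information set in $Y$, and encode $\bld x$ as the codeword with $z_j=x_j$ for $j\in[n]$. A \emph{candidate} is a pair $t=(j,L)$, where $j\in[n]$ and $L$ is a line through $j$. If it is added to $Z$, it is joined to the $q-1$ points of $L\setminus\{j\}$, and $\pi(t)=j$. Property~1 holds for any set of candidates. Distinct lines through $j$ meet only in $j$, which gives the second part of Property~3.

Every $j$ has the same number of candidates, which is at least $m/q$. We add candidates one at a time. While $|Z|<q^3m$, exclude a candidate $(j,L)$ in the following cases.
\begin{enumerate}
\item The set $\pi^{-1}(j)$ already has $q^4$ nodes. This holds for at most $m/q$ values of $j$, so it excludes a fraction $O(1/q)$ of the candidates.
\item Some point of $L\setminus\{j\}$ already has degree $q^6$. There are at most $m/q^2$ such points, and each excludes at most one candidate for each $j$. This is a fraction at most $1/q$.
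\item Two distinct points of $L$ are within distance $4\ell$ in the current graph. There are $O(mq^{24\ell})$ such pairs of points, and each excludes at most $q$ candidates. There are $\Omega(mq^{24\ell+2})$ candidates, so this is a fraction $O(1/q)$.
\end{enumerate}
The last case also excludes the candidates that were already added. Some candidate remains, and adding it preserves Properties~2 and~3.
\end{proof}
\medskip

\begin{proof} {\it (Lemma~\ref{lem:dense})}
Let $Z'$ be the set of the nodes $t$ with $\bld e_{\pi(t)}\in\sum_{u\sim t}W_u$. For each of them, fix vectors $\bld f_{t,u}\in W_u$ such that
\begin{equation}
\bld e_{\pi(t)}=\sum_{u\sim t}\bld f_{t,u}\;.
\label{eq:split}
\end{equation}
For $j\in[n]$, let $\cB_j$ be the graph formed by the edges $\{t,u\}$ such that $t\in Z'$ and the $j$-th coordinate of $\bld f_{t,u}$ is nonzero.

As long as some $u\in Y$ has degree between $1$ and $q+1$ in some $\cB_j$, delete its neighbors in $\cB_j$ from $Z'$, and update the graphs. Before this step, the space
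\[
\vspan\{\bld f_{t,u}:t\in Z',\ t\sim u\}\subseteq W_u
\]
contains a vector with a nonzero $j$-th coordinate, and afterwards it does not. Its dimension therefore drops. Hence there are at most $qm$ steps, and at the end
\[
|Z'|\ge q^3m-q^2m-(q+1)qm\ge q^3m/2\;.
\]
By Property~3 of Lemma~\ref{lem:core}, $|\pi(Z')|\ge m/(2q)$.

Fix $j\in\pi(Z')$. By~(\ref{eq:split}), the graph $\cB_j$ is nonempty, and each of its nodes $t\in Z'$ with $\pi(t)\ne j$ has degree at least $2$. Each of its nodes in $Y$ has degree at least $q+2$, and has at most one neighbor in $\pi^{-1}(j)$.

Remove $\pi^{-1}(j)$ from $\cB_j$. The remaining graph is nonempty, and its degrees are at least $q+1$ in $Y$ and at least $2$ in $Z'$. From any of its nodes in $Y$ there are at least $q^\ell$ non-backtracking walks of length $2\ell$. Their endpoints are distinct, because $\cB$ has no cycle of length at most $4\ell$. All these endpoints carry $j$. Summing over $j\in\pi(Z')$ completes the proof.
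\end{proof}
\medskip

\begin{proof} {\it (Lemma~\ref{lem:overlay})}
Put $\theta=2/(2r_0-1)$. Take a random graph on $k$ nodes, in which each edge appears independently with probability $p=k^{\theta-1}\le k^{-1/3}$. We use the following result~\cite{Bollobas}: if $d\ge2$ and $\theta$ are fixed and $\theta(d-1)<1<\theta d$, then this graph has diameter $d$ with probability tending to one. It applies with $d=r_0$. By the Chernoff bound, with probability tending to one, all degrees are at most $2k^\theta$.

Since $|X|\le k^{1/8}$, the probability that Property~2 fails is at most
\[
\sum_{a=1}^{|X|}k^a\binom{\binom a2}{6a}p^{6a}\le\sum_{a=1}^{|X|}\big(k(ap)^6\big)^a\le\sum_{a\ge1}k^{-a/4}\;,
\]
which tends to zero. Fix a graph $\cH$ with all these properties.

A ball of radius $r_0-1$ contains at most a fraction
\[
\eta=(2k^\theta+1)^{r_0-1}/k=O\big(k^{-1/(2r_0-1)}\big)
\]
of the nodes. For large $k$, we have $|X|\eta\le k^{-1/(4r_0)}$. Place $X$ in $\cH$ by a uniformly random injection. A given ball receives more than $4r_0$ nodes of $X$ with probability at most $(|X|\eta)^{4r_0+1}=o(1/k)$. A union bound over the $k$ balls gives Property~3.
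\end{proof}

\begin{thebibliography}{99}

\bibitem{Bartal}
Y.~Bartal, ``Graph decomposition lemmas and their role in metric embedding methods,'' in \emph{Proc. European Symposium on Algorithms}, 2004.

\bibitem{BBJK}
Z.~Bar-Yossef, Y.~Birk, T.~S.~Jayram, and T.~Kol, ``Index coding with side information,'' \emph{IEEE Trans. Inform. Theory}, vol.~57, no.~3, 2011.

\bibitem{BirkKol}
Y.~Birk and T.~Kol, ``Coding on demand by an informed source (ISCOD) for efficient broadcast of different supplemental data to caching clients,'' \emph{IEEE Trans. Inform. Theory}, vol.~52, no.~6, 2006.

\bibitem{Bollobas}
B.~Bollob\'as, ``The diameter of random graphs,'' \emph{Trans. Amer. Math. Soc.}, vol.~267, pp.~41--52, 1981.

\bibitem{BH}
M.~Braverman and Z.~He, ``Undirected multicast network coding gaps via locally decodable codes,'' arXiv:2510.18737.

\bibitem{Cao}
C.~Cao, ``An $\Omega(\sqrt{\log k})$ to $O(\log k)$ gap between the cut bound and network coding capacity in undirected multiple-unicast networks,'' arXiv:2612.43920.

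\bibitem{CW}
T.~A.~Courtade and R.~D.~Wesel, ``Coded cooperative data exchange in multihop networks,'' arXiv:1203.3445.

\bibitem{RSS}
S.~El~Rouayheb, A.~Sprintson, and P.~Sadeghi, ``On coding for cooperative data exchange,'' in \emph{Proc. IEEE Information Theory Workshop}, 2010.

\bibitem{FRT}
J.~Fakcharoenphol, S.~Rao, and K.~Talwar, ``A tight bound on approximating arbitrary metrics by tree metrics,'' \emph{J. Comput. Syst. Sci.}, vol.~69, no.~3, 2004.

\bibitem{GL}
M.~Gonen and M.~Langberg, ``Coded cooperative data exchange problem for general topologies,'' arXiv:1202.2088.

\bibitem{GLS}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{KV}
S.~Kannan and P.~Viswanath, ``Capacity of multiple unicast in wireless networks: a polymatroidal approach,'' arXiv:1111.4768.

\bibitem{KS}
I.~Kubjas and V.~Skachek, ``Data dissemination problem in wireless networks,'' arXiv:1504.00481.

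\bibitem{LR}
T.~Leighton and S.~Rao, ``Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms,'' \emph{J. ACM}, vol.~46, no.~6, 1999.

\bibitem{PW}
A.~Porter and M.~Wootters, ``Embedded index coding,'' arXiv:1904.02179.

\end{thebibliography}

\end{document}
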